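# Minimax Gradient Estimation with Linear Gossip Protocols in Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed policy gradient method of Moallemi and Van Roy, each component passes its rewards through a scalar linear recursion and averages the result with its neighbors, on a schedule that may depend on past actions. We determine how accurately the gradient at a fixed policy can be estimated in $K$ epochs when this recursion is replaced by any common time-invariant linear recursion of dimension $d$, and any local estimator is allowed. The worst case is over bounded rewards and scores with mixing time at most $\tau$, and over history-dependent schedules that connect the $n$ components every $B$ epochs. Suppose that $n\ge 10d$, or that $n\ge6$ and $B\ge d$. Among recursions with spectral radius at most one, the optimal mean squared error has order $K^{-(2d-1)/(2d)}$. If $\tau\ge d+1$, then among all recursions it has order $K^{-2d/(2d+1)}$. The bounds match up to factors depending only on $n,B,\tau,d$. By contrast, one scalar achieves $O(K^{-1}\log K)$ when the schedule is deterministic.

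## 1 Markov Decision Processes

We work in the model of Moallemi and Van Roy [8]. A network of $n$ components is driven by a finite Markov chain $x(k)=(w(k),a(k))$, $k\ge 0$. The state $w(k)$ is drawn given $x(k-1)$. Each component $i$ with $w(k)\in\mathbb W_i$ then independently draws an action from a positive, continuously differentiable policy $\pi^i_{\theta_i}(\cdot|w(k))$. The other components keep their actions. The chain is Markov with respect to a filtration $(\mathcal F_k)$, which may carry additional information.

Component $i$ receives the reward $r_i(k)=r_i(x(k))$. Write $r(k)=\frac1n\sum_i r_i(k)$, and let $\lambda=\lambda(\theta)$ be its stationary mean. We hold $\theta$ fixed and ask component 1 to estimate
$$g=\partial\lambda/\partial\theta_1 .$$
We take $\theta_1$ to be scalar, since a vector can be treated one coordinate at a time. The score of component 1 is
$$\nabla(k)=\mathbf 1_{\{w(k)\in\mathbb W_1\}}\,\partial_{\theta_1}\log\pi^1_{\theta_1}(a_1(k)|w(k)).$$

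**Assumption 1.1.** *The chain is irreducible and aperiodic, $|r_i|\le1$, and $|\nabla|\le1$. For any two initial states, the laws of $x(\tau)$ are within total variation distance $1/2$.*

Let $q(x)=\sum_{t\ge0}\mathrm E[r(t)-\lambda\,|\,x(0)=x]$ and $q(k)=q(x(k))$. We need two standard identities [8, Appendix, Lemma 3.1 and Theorem 2.1]:
$$\mathrm E[\nabla(k)|\mathcal F_{k-1}]=0,\qquad g=\mathrm E_{\rm stat}[\nabla(0)q(0)].\tag{1.1}$$
With $\eta=2^{-1/\tau}$, Assumption 1.1 gives, for every function $f$,
$$\big|\mathrm E[f(x(k+t))|\mathcal F_k]-\mathrm E_{\rm stat}f\big|\le4\|f\|_\infty\eta^t.\tag{1.2}$$
In particular, $q$ and $g$ are bounded in terms of $\tau$, and $q$ has stationary mean zero.

## 2 Communication Protocol

A *protocol of dimension $d$* is a pair $(A,b)$ with $A\in\mathbb R^{d\times d}$ and $0\ne b\in\mathbb R^d$. Component $i$ holds a vector $Y_i\in\mathbb R^d$, initially zero. Epoch $k\ge1$ begins with the local updates
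$$Y_i\leftarrow AY_i+b\,r_i(k).$$
Then, for each pair in an ordered list $S(k)$ of distinct pairs, the two components replace their vectors by their average. A component may appear in several pairs. We write $Y_i(k)$ for the vector at the end of the epoch. Up to the choice of where an epoch begins, the protocol of [8] is $d=1$, $A=\alpha\in(0,1)$, $b=1$.

**Assumption 2.1.** *The list $S(k)$ is $\mathcal F_k$-measurable. The pairs used in any $B$ consecutive epochs form a connected graph on the $n$ components.*

The mixing time $\tau$ constrains the process that generates rewards. It does not constrain the memory of the schedule.

Component 1 knows the protocol but not the chain or the schedule. Over epochs $1,\dots,K$ it observes its own actions, scores and rewards, together with the identity and vector of each of its partners. Define
$$\mathcal R_K(A,b)=\inf_{\hat g}\ \sup\ \mathrm E(\hat g-g)^2 ,$$
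where $\hat g$ is any function of these observations, and the supremum is over all networks satisfying Assumptions 1.1 and 2.1. Throughout, $K\ge2$, and $C$ denotes a positive constant that depends only on $n,B,\tau,d$ and may change from line to line.

The vectors $Y_i$ stay in the span of $b,Ab,A^2b,\dots$. By reducing the dimension, we assume that this span is $\mathbb R^d$. Let $\alpha_1,\dots,\alpha_d$ be the eigenvalues of $A$, and set
$$P(z)=\prod_{j=1}^d(1-\alpha_jz)=\sum_{j=0}^dP_jz^j .$$
A change of basis puts the protocol in companion form, which we use from now on:
$$A(y_0,\dots,y_{d-1})=\Big(-\sum_{j=1}^dP_jy_{j-1},\,y_0,\dots,y_{d-2}\Big),\qquad b=(1,0,\dots,0).\tag{2.1}$$
The protocol is *non-expanding* if $|\alpha_j|\le1$ for all $j$.

Polynomials and power series act on sequences by convolution: $(Py)(k)=\sum_jP_jy(k-j)$, with $y(k)$ taken to be zero for $k\le0$. Their norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are those of their coefficient sequences.

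Our main result is Theorem 6.1. For networks that are large enough relative to $d$ (Assumption 4.1), it gives the following optimal orders for $\mathcal R_K$.

| Protocols | $d=1$ | $d=2$ | $d=3$ | General $d$ |
|---|---|---|---|---|
| Non-expanding | $K^{-1/2}$ | $K^{-3/4}$ | $K^{-5/6}$ | $K^{-(2d-1)/(2d)}$ |
| All (if $\tau\ge d+1$) | $K^{-2/3}$ | $K^{-4/5}$ | $K^{-6/7}$ | $K^{-2d/(2d+1)}$ |

The estimator of [8] builds on the eligibility traces of [2]. It is shown in [8] that, for each fixed network, its bias vanishes in an iterated limit of two discount factors. Later analyses of reward sharing assume a conditional independence between communication weights and rewards [12], or run separate rounds of averaging for each sampled reward on a fixed graph [3]. Higher-order linear protocols are standard for tracking polynomial signals [7]. The closest lower bound we know is that of Wan, Sun and Zhang [11], who use adaptive delays to mask the losses of a bandit and force regret $\tilde\Omega(T^{2/3})$. We share their idea of hiding a signal in undelivered feedback. In our setting the schedule can only choose which pairs average, and it must hide the signal in all $d$ coordinates of an arbitrary recursion at once.

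## 3 Distributed Gradient Estimation

Let $Q(k)$ be the $n\times n$ averaging matrix of epoch $k$, and let $\mathcal E$ have all entries $1/n$. Each pairwise average is an orthogonal projection. A product of such projections preserves the norm of a vector only if every factor fixes that vector. Over $B$ consecutive epochs, this forces the vector to be constant. Since only finitely many such products exist, there is $\gamma\in(0,1)$, depending on $n$ and $B$, with
$$\|Q(k)\cdots Q(\ell)-\mathcal E\|\le C\gamma^{k-\ell}.\tag{3.1}$$
This is the argument of [8, Appendix, Lemma 6.1].

Let $y(k)$ be the first coordinate of $Y_1(k)$.

**Lemma 3.1.** *If $|\alpha_j|\le\gamma^{-1/2}$ for all $j$, then $Py=r+Pe$, where $e(k)$ is $\mathcal F_k$-measurable and $|e(k)|\le C$.*

*Proof.* The mean $\bar Y$ of the vectors $Y_i$ satisfies $\bar Y(k)=A\bar Y(k-1)+br(k)$. By (2.1), its first coordinate $\bar y$ satisfies $P\bar y=r$. With $R(\ell)=(r_1(\ell),\dots,r_n(\ell))$,
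$$Y_1(k)-\bar Y(k)=\sum_{\ell=1}^k\big[(Q(k)\cdots Q(\ell)-\mathcal E)R(\ell)\big]_1\,A^{k-\ell}b.\tag{3.2}$$
The entries of $A$ are bounded by $C$, so Schur triangularization gives $\|A^t\|\le C(t+1)^{d-1}\gamma^{-t/2}$. By (3.1), $e=y-\bar y$ is bounded by $C$. $\square$

An error $Pe$ with $e$ bounded also arises in noise-shaping quantization. Our two choices of $P$ below correspond to higher-order sigma-delta modulation [5] and to the beta duals of [4]. Using a window that is flat at the origin to reduce bias is classical in spectral estimation [9].

We may assume that $K$ exceeds a large constant, because $\hat g=0$ suffices otherwise. Fix integers $1\le p\le d$ and $2\le L\le2\sqrt K$, and let $J=\lfloor K/3\rfloor$. Define
$$h(t)=e^{-t/L}\sum_{j=0}^{p-1}\frac{(t/L)^j}{j!},\qquad 0\le t\le J.$$
On $\{-L,\dots,-1\}$, let $h$ equal the constant that makes $\sum_th(t)=0$. Elsewhere set $h=0$. Then $|h|\le C$. Our estimator is
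$$\hat g=\frac1J\sum_{\ell=J+1}^{2J}\nabla(\ell)\sum_th(t)\,(Py)(\ell+t).\tag{3.3}$$
For $p=1$, this is an exponential eligibility trace with a baseline. Write $\tilde h(t)=\sum_jP_jh(t+j)$.

**Lemma 3.2.** *If $|\alpha_j|\le\gamma^{-1/2}$ for all $j$ and $|P(1)|\le2/L$, then*
$$\mathrm E(\hat g-g)^2\le C\Big(\frac LK+L^{-2p}+\sum_{t\ge0}\tilde h(t)^2\Big).$$

*Proof.* Sums over $\ell$ are restricted to $J<\ell\le2J$. By Lemma 3.1 and $\sum_th(t)=0$,
$$\begin{aligned}\hat g={}&\frac1J\sum_\ell\nabla(\ell)\sum_{t\ge0}h(t)\big(r(\ell+t)-\lambda\big)\\
&+\frac1J\sum_\ell\nabla(\ell)\sum_{t<0}\Big[h(t)\big(r(\ell+t)-\lambda\big)+\tilde h(t)e(\ell+t)\Big]\\
&+\frac1J\sum_{k=J+1}^{3J}e(k)\sum_{\ell\le k}\tilde h(k-\ell)\nabla(\ell)\\
={}&\textbf{(A)}+\textbf{(B)}+\textbf{(C)}.\end{aligned}$$

For term **(A)**, set $\mu(k+1)=q(k+1)-\mathrm E[q(k+1)|\mathcal F_k]$, so that
$$r(k)-\lambda=q(k)-q(k+1)+\mu(k+1).$$
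Let $\Gamma_t=J^{-1}\sum_\ell\nabla(\ell)q(\ell+t)$ and $\omega(t)=h(t-1)-h(t)$. Summation by parts gives
$$\textbf{(A)}=\Gamma_0-\sum_{t\ge1}\omega(t)\Gamma_t+\frac1J\sum_{k=J+1}^{3J}\mu(k+1)\sum_{\ell\le k}h(k-\ell)\nabla(\ell).$$
The summands indexed by $k$ are martingale differences. The scores are orthogonal by (1.1), so each summand has second moment at most $C\sum_th(t)^2\le CL$. The last term therefore has second moment at most $CL/K$.

Let $g_t=\mathrm E_{\rm stat}[\nabla(0)q(t)]$. Then $g_0=g$ and $|g_t|\le C\eta^t$. The variable $\xi_\ell=\nabla(\ell)q(\ell+t)-g_t$ is bounded and $\mathcal F_{\ell+t}$-measurable. By (1.2), $|\mathrm E[\xi_\ell\xi_{\ell'}]|\le C\eta^{\ell'-\ell-t}$ for $\ell'\ge\ell+t$. Hence
$$\mathrm E(\Gamma_t-g_t)^2\le C(t+1)/K.$$
Differentiating the formula for $h$ gives
$$0\le\omega(t)\le L^{-1}(t/L)^{p-1}e^{-(t-1)/L},\qquad 1\le t\le J.$$
Also $\omega(J+1)=h(J)\le CK^{-2}$, and $\omega$ vanishes afterwards. It follows that
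$$\sum_{t\ge1}\omega(t)\eta^t\le C(L^{-p}+K^{-2}),\qquad\sum_{t\ge1}\omega(t)\sqrt t\le C\sqrt L .$$
Minkowski's inequality yields $\mathrm E(\textbf{(A)}-g)^2\le C(L/K+L^{-2p})$.

For term **(B)**, we have $|\tilde h(t)|\le C|P(1)|\le C/L$ when $-L\le t<-d$. At most $2d$ other negative values of $t$ contribute, so $\sum_{t<0}|\tilde h(t)|\le C$. Together with (1.2), this shows that the inner sum has second moment at most $CL$. The inner sum is $\mathcal F_{\ell-1}$-measurable, so the summands indexed by $\ell$ are orthogonal, and $\mathrm E\,\textbf{(B)}^2\le CL/K$.

For term **(C)**, each inner sum has second moment at most $\sum_{t\ge0}\tilde h(t)^2$. Since $|e(k)|\le C$, Minkowski's inequality completes the proof. $\square$

**Theorem 3.1.**

1. *If the protocol is non-expanding and $1$ is an eigenvalue of algebraic multiplicity $p\ge1$, then $\mathcal R_K\le CK^{-(2p-1)/(2p)}$.*
2. *If $P(z)=(1-e^{1/L}z)^d$ with $L=\lceil K^{1/(2d+1)}\rceil$, then $\mathcal R_K\le CK^{-2d/(2d+1)}$.*

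*Proof.* In both cases Lemma 3.2 applies for large $K$, and the indices $t>J-d$ contribute at most $C/K$ to $\sum_{t\ge0}\tilde h(t)^2$.

In the first case, $(1-z)^p$ divides $P$, and the quotient has coefficients bounded by $C$. For $0\le t\le J-d$, $\tilde h(t)$ is therefore a bounded linear combination of $p$th differences of $h$. This gives $|\tilde h(t)|\le CL^{-p}e^{-t/(2L)}$, so the error is at most $C(L/K+L^{1-2p})$. Take $L=\lceil K^{1/(2p)}\rceil$.

In the second case, take $p=d$. The map $f(t)\mapsto f(t)-e^{1/L}f(t+1)$, applied to $e^{-t/L}$ times a polynomial, lowers the degree of the polynomial. Thus $\tilde h(t)=0$ for $0\le t\le J-d$, and the error is at most $C(L/K+L^{-2d})$. $\square$

The next result shows what is possible when the schedule does not react to the chain.

**Theorem 3.2.** *For $d=1$ and $A=b=1$, there is an estimator with mean squared error at most $CK^{-1}\log K$ on every network that satisfies Assumptions 1.1 and 2.1 and has a deterministic schedule.*

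*Proof.* Choose $L$ of order $\log K$ so that $\gamma^{L/2}+\eta^{L/2}\le1/K$. Use (3.3), replacing $h$ on $t\ge0$ by the indicator of $\{0,\dots,L\}$ and again making $\sum_t h(t)=0$. On $t\ge1$, $\omega$ is now a unit mass at $L+1$. The proof of Lemma 3.2 bounds the second moments of $\textbf{(A)}-g$ and $\textbf{(B)}$ by $CL/K$.

Term **(C)** is the average of the bounded, $\mathcal F_{\ell+L}$-measurable variables $\xi_\ell=\nabla(\ell)e(\ell+L)$. The weights in (3.2) are deterministic. By (3.1) and (1.2), $\mathrm E[e(\ell+L)|\mathcal F_\ell]$ is therefore within $C(\gamma^{L/2}+\eta^{L/2})$ of a deterministic number. So $|\mathrm E[\xi_\ell|\mathcal F_{\ell-1}]|\le C/K$, and $|\mathrm E[\xi_\ell\xi_{\ell'}]|\le C/K$ whenever $|\ell-\ell'|>L$. Hence $\mathrm E\,\textbf{(C)}^2\le CL/K$. $\square$

## 4 Concealment of Rewards

By Lemma 3.1, communication adds to the reward stream an error of the form $P$ applied to a bounded sequence. We now prove a converse, valid for every protocol. A schedule can produce any sufficiently small error of this form that depends causally on the actions, without leaving any other evidence at component 1.

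**Assumption 4.1.** *There is a power of two $m\ge1$ with $mB\ge d$ and $n\ge5m+1$.*

This holds for every $B$ if $n\ge10d$, and for every $n\ge6$ if $B\ge d$.

### 4.1 Network Structure

Only component 1 has a choice of action. In each epoch it draws $a(k)\in\{-1,1\}$ with probability proportional to $e^{\theta_1a(k)}$. We work at $\theta_1=0$, where the actions are independent fair signs and $\nabla(k)=a(k)$. Call a sequence $v$ *causal* if each $v(k)$ is a function of $a(1),\dots,a(k)$. Write
$$\|v\|_\infty=\max_{k\le K}\max_a|v(k)|,\qquad\|v\|_K^2=\sum_{k=1}^K\mathrm E|v(k)|^2 .$$

Among the other components, designate $m$ *relays* and a *reservoir* consisting of $m$ groups of four. Call any remaining components *spare*. Only the reservoir earns rewards.

Let the variables $Z(k),U_1(k),\dots,U_m(k)$ be independent of each other, across epochs, and of the actions. Each $U_j(k)$ is uniform on $[0,\frac12)$, and $Z(k)$ has density $4\cos^2(2\pi x)$ on $[-\frac14,\frac14]$. We will replace these by finite-valued variables in Lemma 4.2.

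Given a real polynomial $c$ with $\|c\|_1\le\frac14$, let the state store the previous $\deg c$ actions, initialized to $1$, and set
$$X=Z+ca+\iota,\qquad\iota(k)=\sum_{t\ge k}c_t .$$
Here $\iota$ is the contribution of the initial stored actions. The members of group $j$ earn
$$X+U_j,\qquad X+U_j-\tfrac12,\qquad X-U_j,\qquad X-U_j+\tfrac12 .$$
These rewards lie in $[-1,1]$, and $r=(4m/n)X$. Since the mean action is $\tanh\theta_1$,
$$g=(4m/n)\,c(1).\tag{4.1}$$

The schedule is specified by causal *offsets* $u_j(k)\in[-\frac14,\frac14]$. After the local updates, epoch $k$ has three steps.

1. For each $j$, exactly one of $U_j(k)$ and $U_j(k)-\frac12$ lies in $[u_j(k)-\frac14,u_j(k)+\frac14)$. Write that number as $u_j(k)+N_j(k)$. Relay $j$ averages with the corresponding one of the first two members of group $j$.
2. The reservoir is brought to exact agreement. Since $4m$ is a power of two, this is done by averaging along each coordinate direction of a hypercube in turn.
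3. If $k\equiv jB\pmod{mB}$ for some $j\in\{1,\dots,m\}$, relay $j$ averages with component 1. Then, in every epoch, the spare components average with component 1 in a fixed order.

This schedule satisfies Assumption 2.1.

The variable $N_j(k)$ is the reduction of $U_j(k)-u_j(k)$ modulo $\frac12$. Given $(a,Z)$, the $N_j(k)$ are therefore independent and uniform on $[-\frac14,\frac14)$, whatever the offsets are. This is the principle of subtractive dither [10]. Steering a distribution by choosing between two samples is also the idea behind online thinning [6].

### 4.2 Observations of a Single Component

**Lemma 4.1.** *Suppose that Assumption 4.1 holds. For each protocol there is a map $\Psi$, not depending on $c$ or $v$, with the following property. If $v$ is real and causal and $\|P\|_1\|v\|_\infty\le1/C$, then the offsets can be chosen so that the observations of component 1 equal*
$$\Psi(a,\ X-Pv,\ N).$$

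*Proof.* At the end of an epoch, let $G_j$ be the vector of relay $j$, let $\bar G$ be the mean of these vectors, and let $H$ be the common vector of the reservoir. Set $W=\bar G+4H$. Steps 1 and 2 preserve the sum of the vectors of the relays and the reservoir. Since $H=(W-\bar G)/4$, the local updates followed by these two steps act as
$$\begin{aligned}G_j&\leftarrow A\big(\tfrac12G_j-\tfrac18\bar G+\tfrac18W\big)+\tfrac12b\,(X+u_j+N_j),\\ W&\leftarrow AW+4bX.\end{aligned}\tag{4.2}$$
When relay $j$ meets component 1 in step 3, the changes in $G_j$, $W$ and $Y_1$ depend only on $G_j-Y_1$.

Define a *reference system* by running (4.2) and step 3 with $X-Pv$ in place of $X$, with zero offsets, and with the same $N$. Let $\Psi(a,X-Pv,N)$ be what component 1 observes in that system. We will choose the true offsets so that each relay agrees with its reference value whenever it meets component 1.

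For an epoch $\ell$, let $t_j\in\{0,\dots,mB-1\}$ satisfy $\ell+t_j\equiv jB\pmod{mB}$. Thus $t_j$ is the wait until relay $j$ next meets component 1. Define
$$\kappa=\frac45\,\frac{\sum_j2^{t_j}}{\sum_j(3/4)^{t_j}},\qquad\zeta_j=\kappa\Big(\frac34\Big)^{t_j}-\frac45\,2^{t_j},\qquad\sigma^\ell_j(s)=\frac45-\kappa\Big(\frac38\Big)^s+\zeta_j2^{-s}.$$
Then $\sum_j\zeta_j=0$, and $|\sigma_j^\ell(s)|\le C$ for $s\ge0$. Writing $\bar\sigma^\ell$ for the mean over $j$, substitution gives
$$\sigma_j^\ell(s)=\tfrac12\sigma_j^\ell(s-1)-\tfrac18\bar\sigma^\ell(s-1)+\tfrac12,\qquad\sigma_j^\ell(t_j)=0.\tag{4.3}$$

Let $\Delta$ denote a true value minus its reference value. We maintain the following by induction on $k$: component 1 and the spare components have zero difference, and for $0\le s<d$,
$$[\Delta W(k)]_s=4v(k-s),\qquad[\Delta G_j(k)]_s=\sigma_j^{k-s}(s)\,v(k-s).\tag{4.4}$$
At $k=0$ all these quantities are zero. Assume the statement for $k-1$, and apply (4.2).

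The new difference in $W$ is $A\,\Delta W(k-1)+4b(Pv)(k)$. By (2.1), it has the form (4.4).

For $s\ge1$, the matrix $A$ moves coordinate $s-1$ to coordinate $s$. The recursion in (4.3) then gives (4.4) for these coordinates of $\Delta G_j$. To obtain (4.4) for $s=0$, choose
$$u_j(k)=2\sigma_j^k(0)v(k)-(Pv)(k)-2\Big[A\big(\tfrac12\Delta G_j-\tfrac18\Delta\bar G+\tfrac18\Delta W\big)(k-1)\Big]_0 .$$
By the induction hypothesis this is a deterministic linear combination of $v(k),\dots,v(k-d)$, so it is causal. The first row of $A$ has $\ell^1$ norm at most $\|P\|_1$, and $\|P\|_1\ge1$. Hence $|u_j(k)|\le C\|P\|_1\|v\|_\infty$, which is at most $\frac14$ if the constant in the hypothesis is large enough.

It remains to treat step 3. Suppose relay $j$ meets component 1 in epoch $k$. For each $s<d\le mB$, the wait $t_j$ associated with $\ell=k-s$ equals $s$. By (4.3) and (4.4), $\Delta G_j=0$. Component 1 therefore receives the same vectors in both systems, and step 3 changes none of the differences. $\square$

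The lower bound is now reduced to an approximation problem.

**Lemma 4.2.** *Suppose that Assumption 4.1 holds. Let $c$ be a real polynomial with $c(1)=1$ and $\deg c\le\min\{d,\tau-1\}$, and let $v$ be real and causal. If*
$$\max\big\{\|c\|_1,\ \|P\|_1\|v\|_\infty,\ \|ca-Pv\|_K\big\}\le D,$$
*then $\mathcal R_K(A,b)\ge1/(CD^2)$.*

*Proof.* Let $\epsilon=\delta/D$, where $\delta>0$ is a small constant. Apply the construction and Lemma 4.1 to the pairs $(\epsilon c,\epsilon v)$ and $(-\epsilon c,-\epsilon v)$. By (4.1), the gradients are $\pm g_*$ with $g_*=4m\epsilon/n$. The observations are $\Psi(a,Z\pm f,N)$, where
$$f=\epsilon(ca-Pv+\iota),\qquad\|f\|_K\le\delta(1+\sqrt d).$$

The square root $\phi$ of the density of $Z(k)$, extended by zero, is absolutely continuous and has $\int(\phi')^2=4\pi^2$. Therefore
$$\int\big(\phi(x-t)-\phi(x+t)\big)^2dx\le16\pi^2t^2 .$$
Given $a$, the sequence $f$ is deterministic. Squared Hellinger distance is subadditive over products, and $N$ is independent of $(a,Z)$ with the same law in both cases. Averaging over $a$ shows that the two observation laws are within total variation distance $4\pi\|f\|_K$. For small $\delta$ this is at most $\frac14$.

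To make the state space finite, draw a list of $8K^2$ independent copies of $(Z,U_1,\dots,U_m)$. Let the network use a uniformly chosen entry of the list in each epoch, with the same scheduling rule. For each fixed list, the chain consists of the chosen index, the stored actions and the current action. It is irreducible and aperiodic, and forgets its initial state after $\deg c+1\le\tau$ epochs. Both Assumptions 1.1 and 2.1 hold, and the gradient is still $\pm g_*$.

An index is repeated during the first $K$ epochs with probability at most $\frac1{16}$. Given that no index is repeated, the entries used are independent with the original distribution, once we average over the list. The two averaged observation laws are thus within total variation distance $\frac14+\frac2{16}<\frac12$.

Finally, $(\hat g-g_*)^2+(\hat g+g_*)^2\ge2g_*^2$. Integrate this against the minimum of the two averaged laws, which has mass at least $\frac12$. For some sign and some list, the mean squared error is at least $g_*^2/2$. $\square$

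These examples can be written with the schedule as a function of a finite ergodic state, as in [8]. Append to the state the history of the current run of $K$ epochs. At the end of a run, enter a mode in which all pairs average, and leave it with probability $\frac12$ per epoch to start a new run. This changes neither the gradient nor the first $K$ epochs.

## 5 Approximation by Bounded Sequences

We now construct the pairs $(c,v)$ required by Lemma 4.2. For non-expanding protocols we can take $c=1$. The bound on $v$ must hold on every sample path. To obtain it without a logarithmic loss we use a barrier potential, a device familiar from online vector balancing [1].

**Lemma 5.1.** *Let $\alpha\in\mathbb C$ with $|\alpha|\le1$, and let $M\ge8$. There is a complex causal sequence $v$ with*
$$\|v\|_\infty\le M,\qquad\|a-(1-\alpha z)v\|_K^2\le CK/M^2 .$$

*Proof.* Set $v(0)=0$, $\Phi(k)=M^2-|v(k)|^2$, and
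$$v(k)=\Big(1-\frac{36}{\Phi(k-1)}\Big)\alpha v(k-1)+a(k).$$
Fix $k$ and abbreviate $x=|v(k-1)|$, $\Phi=\Phi(k-1)$ and $y=|v(k)-a(k)|$.

We first show by induction that $|v(k)|\le M-3$. If $x\le M-3$, then $\Phi\ge6M-9>36$, so $y\le(1-36/\Phi)x$. If $x\le M-4$, the claim follows at once. Otherwise $\Phi\le8M$ and $x\ge M/2$. Then $36x/\Phi>1$, and $|v(k)|\le y+1\le x$.

Next we average over $a(k)$. For a complex number $u$ of modulus $y$,
$$(M^2-|u+1|^2)(M^2-|u-1|^2)\ge(M^2-y^2-1)^2-4y^2=\big((M-y)^2-1\big)\big((M+y)^2-1\big).$$
Since $M-y\ge3$, this gives
$$\mathrm E[\log\Phi(k)\,|\,v(k-1)]\ge\log(M^2-y^2)-\frac2{(M-y)^2}.$$
We have $M^2-y^2\ge\Phi(1+36x^2/\Phi^2)$. Moreover, $\Phi=(M-x)(M+x)\ge6x$ and $M-y\ge\Phi/(2M)$. Using $\log(1+t)\ge t/2$ on $[0,1]$, we obtain
$$\mathrm E[\log\Phi(k)\,|\,v(k-1)]-\log\Phi\ \ge\ \frac{18x^2-8M^2}{\Phi^2}\ =\ \frac{10M^2}{\Phi^2}-\frac{18}\Phi\ \ge\ \frac{M^2}{\Phi^2}-\frac9{M^2}.$$
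Summing over $k$ and using $\Phi(K)\le\Phi(0)$ yields
$$\sum_{k=1}^K\mathrm E\big[M^2/\Phi(k-1)^2\big]\le9K/M^2.$$
The result follows because $|a(k)-v(k)+\alpha v(k-1)|\le36M/\Phi(k-1)$. $\square$

**Lemma 5.2.** *If $|\alpha_j|\le1$ for all $j$ and $L\ge2$, there is a real causal sequence $v$ with*
$$\|v\|_\infty\le8L^{d-1/2},\qquad\|a-Pv\|_K^2\le CK/L .$$

*Proof.* Obtain $v_1$ from Lemma 5.1 with $\alpha=\alpha_1$ and $M=8\sqrt L$. With $\beta=1-1/L$, define
$$v_j=(1-\beta\alpha_jz)^{-1}v_{j-1},\qquad 2\le j\le d.$$
Then $\|v_j\|_\infty\le L\|v_{j-1}\|_\infty$.

Let $f_j=a-\prod_{i\le j}(1-\alpha_iz)\,v_j$ and
$$F_j=1-\frac{1-\alpha_jz}{1-\beta\alpha_jz}=\frac{(1-\beta)\alpha_jz}{1-\beta\alpha_jz}.$$
We have $\|F_j\|_1\le1$, $\|F_j\|_2^2\le1/L$, and $f_j=F_ja+(1-F_j)f_{j-1}$. The actions are orthonormal, so
$$\|f_j\|_K\le\sqrt{K/L}+2\|f_{j-1}\|_K .$$
Since $P$ and $a$ are real, $v=\operatorname{Re}v_d$ has the required properties. $\square$

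For arbitrary protocols we let an action affect the rewards over $d+1$ epochs, and fit this effect to $P$.

**Lemma 5.3.** *For every protocol and every integer $L\ge2$, there are real polynomials $c$ and $V$ with $\deg c\le d$, $c(1)=1$, and*
$$\|c\|_1\le CL^d,\qquad\|P\|_1\|V\|_1\le CL^d,\qquad\|c-PV\|_2^2\le C/L .$$

*Proof.* Write $P=P_{\rm near}P_{\rm far}$, where $P_{\rm near}$ contains the $\nu$ factors with $|1-\alpha_j|\le1/L$. Both polynomials are real. Define
$$\psi_0(z)=\frac1L\sum_{t=0}^{L-1}z^t,\qquad\psi=\psi_0^{\,d+1}.$$

If $|1-\alpha|>1/L$, then $1+|\alpha|\le2+|1-\alpha|\le3L|1-\alpha|$. Also,
$$\|(1-\alpha z)\psi_0\|_1\le\|(1-z)\psi_0\|_1+|1-\alpha|\le3|1-\alpha|.$$
Pair each factor of $P_{\rm far}$ with one copy of $\psi_0$. At least one copy remains. Since $\|\psi_0\|_1=1$ and $\|\psi_0\|_2=L^{-1/2}$, Young's inequality gives
$$\|P_{\rm far}\|_1\le(3L)^{d-\nu}|P_{\rm far}(1)|,\qquad\|P_{\rm far}\psi\|_2\le3^dL^{-1/2}|P_{\rm far}(1)|.\tag{5.1}$$

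If $|1-\alpha|\le1/L$, then $z_0=1/\alpha$ satisfies $|z_0|\le1+2/L$. Any polynomial $\chi$ of degree at most $(d+1)L$ can be written as
$$\chi(z)=\chi(z_0)+(1-\alpha z)\hat\chi(z),\qquad\hat\chi(z)=-z_0\sum_t\chi_t\frac{z^t-z_0^t}{z-z_0}.$$
All the powers of $z_0$ that occur are bounded by $C$. Hence $|\chi(z_0)|\le C\|\chi\|_1$ and $\|\hat\chi\|_1\le CL\|\chi\|_1$. Starting from $\psi$ and dividing by the $\nu$ factors in turn, we get
$$\psi=\rho+P_{\rm near}\varphi,\qquad\deg\rho<\nu,\qquad\|\rho\|_1+\|\varphi\|_1\le CL^\nu .\tag{5.2}$$
The polynomials $\rho$ and $\varphi$ are real by uniqueness of Euclidean division. When $\nu=0$, they are $0$ and $\psi$.

Now set
$$c=\frac{P_{\rm far}\,\big(\rho+\varphi(1)P_{\rm near}\big)}{P_{\rm far}(1)},\qquad V=\frac{\varphi(1)-\varphi}{P_{\rm far}(1)}.$$
Then $\deg c\le d$, $c(1)=\psi(1)=1$, and $c-PV=P_{\rm far}\psi/P_{\rm far}(1)$. The three bounds follow from (5.1), (5.2) and $\|P_{\rm near}\|_1\le3^d$. $\square$

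## 6 Minimax Analysis

The constants in Sections 4 and 5 do not depend on $A$ or $b$. The lower bounds therefore apply even when the protocol is tuned to the horizon.

**Theorem 6.1.** *Suppose that $n,B,d$ satisfy Assumption 4.1. The following hold for all $K\ge2$, with infima over protocols of dimension at most $d$, and with implied constants depending only on $n,B,\tau,d$.*

1. *For every $\tau\ge1$,*
$$\inf_{(A,b)\ \text{non-expanding}}\mathcal R_K(A,b)\ \asymp\ K^{-\frac{2d-1}{2d}} .$$
2. *For every $\tau\ge d+1$,*
$$\inf_{(A,b)}\mathcal R_K(A,b)\ \asymp\ K^{-\frac{2d}{2d+1}} .$$

*Proof.* The upper bounds follow from Theorem 3.1, using $P=(1-z)^d$ in the first case. For the lower bounds it suffices to treat dimension exactly $d$. Indeed, Assumption 4.1 persists in smaller dimensions, where the claimed bounds are larger.

For a non-expanding protocol, $\|P\|_1\le2^d$. Take $c=1$, and take $v$ from Lemma 5.2 with $L=\lceil K^{1/(2d)}\rceil$. Lemma 4.2 applies with
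$$D^2\le C\max\{L^{2d-1},K/L\}\le CK^{(2d-1)/(2d)} .$$

For an arbitrary protocol, take $c$ and $V$ from Lemma 5.3 with $L=\lceil K^{1/(2d+1)}\rceil$, and set $v=Va$. Then $\|v\|_\infty\le\|V\|_1$ and $\|ca-Pv\|_K^2\le K\|c-PV\|_2^2$. Lemma 4.2 applies with
$$D^2\le C\max\{L^{2d},K/L\}\le CK^{2d/(2d+1)} .\qquad\square$$

In the examples for the first statement, the pairs of actions and reward vectors are independent across epochs. A central observer could average $a(k)r(k)$ and obtain mean squared error at most $1/K$. The entire loss is due to communication.

For a fixed non-expanding protocol, the exponent can be read off from a single eigenvalue.

**Theorem 6.2.** *Suppose that Assumption 4.1 holds and $\tau\ge d+1$. Fix a protocol in the form (2.1), and let $p$ be the algebraic multiplicity of $1$ as an eigenvalue of $A$.*

1. *If $p=0$, then $\mathcal R_K(A,b)\ge P(1)^2/(C\|P\|_1^2)$ for every $K$.*
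2. *If $p\ge1$ and the protocol is non-expanding, then $\mathcal R_K(A,b)\asymp K^{-(2p-1)/(2p)}$, with constants that may also depend on $A$.*

*Proof.* If $p=0$, take $c=P/P(1)$ and $v=a/P(1)$. Then $ca=Pv$, and Lemma 4.2 applies with $D=\|P\|_1/|P(1)|$.

If $p\ge1$, the upper bound is Theorem 3.1. Write $P=(1-z)^p\hat P$, where $\hat P(1)\ne0$. Apply Lemma 5.2 to $(1-z)^p$ with $L=\lceil K^{1/(2p)}\rceil$, and call the resulting sequence $\hat v$. Set $c=\hat P/\hat P(1)$ and $v=\hat v/\hat P(1)$. Then
$$ca-Pv=c\,\big(a-(1-z)^p\hat v\big).$$
Lemma 4.2 applies with $D^2$ at most a constant, depending also on $A$, times $K^{(2p-1)/(2p)}$. $\square$

For the protocol of [8], with $n\ge6$ and $\tau\ge2$, the two theorems give
$$\mathcal R_K(\alpha,1)\ge\frac1C\Big(K^{-1/2}+(1-\alpha)^2\Big),\qquad0<\alpha<1 .$$
No choice of the discount factor or of the local estimator avoids this bound. Exchanging a second scalar lowers the optimal non-expanding error to order $K^{-3/4}$.

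The faster rates in the second part of Theorem 6.1 have a cost. The vectors in our expanding protocol can grow like $\exp(K^{2d/(2d+1)})$, while those for $P=(1-z)^d$ are $O(K^d)$.

Finally, the lower bounds are worst-case statements, and the hard networks depend on $K$ and on the protocol. They concern estimation at a fixed policy with a time-invariant linear recursion whose whole state is averaged. They do not cover methods that perturb $\theta$, or that alternate between collecting and averaging rewards in coordinated batches, as in [3]. We have not optimized the dependence of the constants on $n$, $B$, $\tau$ or $d$.
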